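# Pareto-optimal reinsurance policies without separating hyperplanes

Claude

*Autonomous unpublished manuscript*

**Abstract** Lo and Tang (2019) describe the Pareto-optimal contracts between an insurer and a reinsurer who use distortion risk measures, when the premium is of distortion type, risks and premiums are finite, and indemnities are non-decreasing and 1-Lipschitz. Every such contract minimizes a weighted sum of the two risks, and the minimizers are identified by the sign of one function. This article gives a short, self-contained proof. A substitution expresses both risks as integrals of the slope of the indemnity. One explicit adjustment of that slope then yields the sign rule and, because the interval of weights is connected, the existence of a weight. Comonotonic additivity, convexity of the risk set and separation theorems are not used. The converse statement needs a known correction at the weights 0 and 1, which the same argument supplies. The explicit solutions under Value-at-Risk and Tail Value-at-Risk, and the constrained solutions under Value-at-Risk, are recovered under the original assumptions on the premium.

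**Keywords** Distortion · Marginal indemnity · Weighted sum scalarization · Connectedness · Value-at-Risk

## 1 Introduction

A decision that affects two parties can seldom be the best one for both. The usual response is to discard the decisions on which both could improve, and to look for the others by minimizing weighted sums of the two objectives. This raises two questions: what are the minimizers, and does the procedure miss any efficient decision?

In reinsurance with distortion risk measures (DRMs), the first question is answered by the marginal indemnification method of Assa (2015) and Zhuang et al. (2016), which takes the slope of the indemnity as the decision variable; see also Cheung and Lo (2017). Cai et al. (2017, Theorem 2.1) answered the second under general convexity assumptions, with a second round of minimization when one party has zero weight. Escobar and Chong (2026) give a recent account of that result. Jiang et al. (2018) treated individual risk constraints by Neyman–Pearson, Lagrangian and control methods. The main result of Lo and Tang (2019), consisting of their Proposition 3.1 and Theorem 3.1, addresses both questions for arbitrary distortions.

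Their proof has four stages. An integral representation of the risks is imported from Cheung and Lo (2017). The set of attainable risk pairs is shown to be convex by comonotonic additivity. A version of the Hahn–Banach theorem provides a supporting line, whose normal must be non-negative. Finally, the weighted sum is minimized pointwise.

We prove the representation by a single substitution and replace the other three stages by one construction. Given a policy and a weight, subtract the weighted marginal cost of cover from the slope of the policy, and truncate the result to $[0,1]$. Unless the policy obeys the sign rule, this strictly lowers the weighted sum, so it helps at least one party. If the rule fails for every weight, the adjustment helps the reinsurer at weight 0 and the insurer at weight 1, and by continuity it helps both somewhere in between.

The ingredients are classical. The adjustment is a gradient projection step (Goldstein (1964)), and it plays the role of the continuous improvement map in Nash (1951). The continuity argument is the one-dimensional case of the covering lemma of Knaster et al. (1929). Connectedness has similarly replaced separation in proofs of minimax theorems, as in Komiya (1988). Our contribution is the proof obtained by combining these ideas; the characterization itself belongs to the authors cited above.

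Section 2 sets up the model and proves the representation. Section 3 proves the main theorem, which is complete by the end of Subsection 3.1, and then specializes it to Value-at-Risk (VaR) and Tail Value-at-Risk (TVaR). Section 4 adds risk constraints, and Section 5 concludes.

## 2 The DRM-based reinsurance model

### 2.1 Distortion risk measures

A *distortion function* is a non-decreasing map $g:[0,1]\to[0,1]$ with $g(0)=0$ and $g(1)=1$. No continuity or concavity is assumed. For a non-negative random variable $Y$ with survival function $S_Y(z)=\mathbb P(Y>z)$, put
$$\rho_g(Y)=\int_0^\infty g(S_Y(z))\,dz .$$
Shifts by a real constant $b$ are evaluated by $\rho_g(Y+b)=\rho_g(Y)+b$. We write $\wedge$ and $\vee$ for minimum and maximum.

### 2.2 Model set-up

The insurer faces a loss $X\ge0$ and buys an indemnity $I$ from the class $\mathcal I$ of non-decreasing 1-Lipschitz functions on $[0,\infty)$ with $I(0)=0$. Equivalently, $I(t)=\int_0^tI'(u)\,du$, where the slope $I'$ is any measurable function with values in $[0,1]$. The values of $I$ beyond the essential supremum of $X$ are immaterial. The premium is
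$$P_I=\int_0^\infty h(S_{I(X)}(z))\,dz,$$
where $h:[0,1]\to[0,\infty)$ is non-decreasing and $h(0)=0$. The insurer and the reinsurer, with distortions $g_i$ and $g_r$, bear the risks
$$x(I)=\rho_{g_i}\big(X-I(X)+P_I\big),\qquad y(I)=\rho_{g_r}\big(I(X)-P_I\big).$$
As in Lo and Tang (2019), risks and premiums are assumed finite throughout. That is, $g_i\circ S_X$, $g_r\circ S_X$ and $h\circ S_X$ are integrable on $[0,\infty)$.

The next formula is known (Cheung and Lo (2017), Lemma 2.1). Proving it by substitution avoids Stieltjes integration against the distortion, so discontinuities need no separate treatment.

**Lemma 2.1 (Integral representation)** *If $k:[0,1]\to[0,\infty)$ is non-decreasing with $k(0)=0$, and $I\in\mathcal I$, then*
$$\int_0^\infty k(S_{I(X)}(z))\,dz=\int_0^\infty k(S_X(t))\,I'(t)\,dt .$$

*Proof* The integrand on the left vanishes for $z\ge\sup I$. The substitution $z=I(t)$ therefore turns the left side into
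$$\int_0^\infty k\big(\mathbb P(I(X)>I(t))\big)\,I'(t)\,dt .$$
Wherever the non-decreasing function $I$ has a positive derivative, $I(u)>I(t)$ is equivalent to $u>t$, so the probability equals $S_X(t)$. The remaining points contribute nothing. ∎

The substitution rule used here is the usual one: $\int_0^{\sup I}\varphi(z)\,dz=\int_0^\infty\varphi(I(t))I'(t)\,dt$ for Borel $\varphi\ge0$. It does not require strict monotonicity, because both sides equal $b\wedge\sup I$ when $\varphi=1_{[0,b]}$, and these values determine a measure on $[0,\infty)$.

Applying the lemma to $I$ and to $t\mapsto t-I(t)$, which also belongs to $\mathcal I$, gives
$$x(I)=\rho_{g_i}(X)+\int_0^\infty f_i\,I'\,dt,\qquad y(I)=\int_0^\infty f_r\,I'\,dt, \tag{2.1}$$
with the integrable functions $f_i=(h-g_i)\circ S_X$ and $f_r=(g_r-h)\circ S_X$.

### 2.3 Pareto optimality

A policy $J$ *dominates* $I$ if $x(J)\le x(I)$ and $y(J)\le y(I)$, with at least one inequality strict. A policy is *Pareto-optimal* if no member of $\mathcal I$ dominates it. It is *weakly Pareto-optimal* if no member of $\mathcal I$ makes both inequalities strict.

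## 3 Characterization of the Pareto-optimal policies

### 3.1 Policies under general DRMs

For $\lambda\in[0,1]$, let $W_\lambda=\lambda x+(1-\lambda)y$ and
$$r_\lambda=\lambda f_i+(1-\lambda)f_r=\big[(2\lambda-1)h-\lambda g_i+(1-\lambda)g_r\big]\circ S_X .$$
By (2.1), any two policies satisfy
$$W_\lambda(J)-W_\lambda(I)=\int_0^\infty r_\lambda\,(J'-I')\,dt . \tag{3.1}$$
We say that $I$ obeys the *sign rule with weight $\lambda$* if
$$I'=1\ \text{ a.e. on }\{r_\lambda<0\},\qquad I'=0\ \text{ a.e. on }\{r_\lambda>0\}. \tag{3.2}$$
The rule leaves the slope free on $\{r_\lambda=0\}$, and it can be satisfied for every $\lambda$.

**Theorem 3.1 (Weighted sums and Pareto optimality)** *In the model of Section 2, let $I\in\mathcal I$.*

*(a) For each $\lambda\in[0,1]$, $I$ minimizes $W_\lambda$ over $\mathcal I$ if and only if it obeys (3.2).*

*(b) $I$ minimizes $W_\lambda$ for some $\lambda\in[0,1]$ if and only if it is weakly Pareto-optimal. In particular, every Pareto-optimal policy is such a minimizer.*

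*(c) Suppose $I$ minimizes $W_\lambda$. If $0<\lambda<1$, then $I$ is Pareto-optimal. If $\lambda\in\{0,1\}$, then $I$ is Pareto-optimal if and only if, on $\{r_\lambda=0\}$, it obeys the sign rule with weight $1-\lambda$.*

*Proof* For each $\lambda\in[0,1]$, define $J_\lambda\in\mathcal I$ by
$$J_\lambda'=\big((I'-r_\lambda)\vee0\big)\wedge1 .$$

(a) If $I$ obeys (3.2), the integrand in (3.1) is a.e. non-negative for every $J$, so $I$ is a minimizer. For the converse, take $J=J_\lambda$. The integrand is then nowhere positive, and it is negative wherever $I'$ violates the rule. Hence, if (3.2) fails,
$$W_\lambda(J_\lambda)<W_\lambda(I). \tag{3.3}$$

(b) Strictly lowering both risks strictly lowers every $W_\lambda$, so minimizers are weakly Pareto-optimal. If $I$ minimizes no $W_\lambda$, then (3.3) holds for all $\lambda$. The sets
$$U=\{\lambda: x(J_\lambda)<x(I)\},\qquad V=\{\lambda: y(J_\lambda)<y(I)\}$$
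therefore cover $[0,1]$, with $1\in U$ and $0\in V$. Since $J_\lambda'(t)$ is continuous in $\lambda$, (2.1) and dominated convergence show that both sets are open in $[0,1]$. As $[0,1]$ is connected, they share a point $\lambda$, and this $J_\lambda$ strictly lowers both risks.

(c) For $0<\lambda<1$, a dominating policy would have a smaller $W_\lambda$, which is impossible. For $\lambda\in\{0,1\}$, a dominating policy would be another minimizer of $W_\lambda$. So $I$ is Pareto-optimal exactly when it minimizes the other party's risk $W_{1-\lambda}$ among these minimizers. By (a), they are the policies whose slopes agree with $I'$ a.e. outside $\{r_\lambda=0\}$. Now apply the proof of (a) with weight $1-\lambda$, changing slopes on $\{r_\lambda=0\}$ only. ∎

Part (a) is Theorem 3.1 of Lo and Tang (2019), including its uniqueness assertion, and rests on the same pointwise comparison as their proof. Parts (b) and (c) give their Proposition 3.1, with one correction. As printed, that proposition also declares every minimizer at $\lambda=0$ or $\lambda=1$ to be Pareto-optimal, and this is false in general.

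**Example 3.1 (A dominated minimizer)** Let $X$ equal 0 or 1 with equal probabilities, and take $g_r(s)=h(s)=s$ and $g_i(s)=2s\wedge1$. Then $x(I)=1-I(1)/2$ and $y(I)=0$ for all $I$. The policy $I=0$ minimizes $W_0$, but full reinsurance dominates it.

The extra condition in (c) is the pointwise form of the second round of minimization in Cai et al. (2017).

### 3.2 Policies under VaR

For the explicit solutions we adopt the assumptions of Lo and Tang (2019). The premium follows the expected value principle, and the probability levels $\alpha,\beta\in(0,1)$ of the insurer and the reinsurer are high relative to the loading $\theta\ge0$:
$$h(s)=(1+\theta)s,\qquad q:=\frac{\theta}{1+\theta}<\alpha\wedge\beta . \tag{3.4}$$
We describe slopes in terms of $p=F_X(t)=1-S_X(t)$, and only $p<1$ matters. To pass to quantiles, let $F_X^{-1}(u)=\inf\{t:F_X(t)\ge u\}$ and $F_X^{-1+}(u)=\inf\{t:F_X(t)>u\}$. Then $p<u$ means $t<F_X^{-1}(u)$ and, apart from at most one point, $p>u$ means $t>F_X^{-1+}(u)$.

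VaR corresponds to $g_i(s)=1_{\{s>1-\alpha\}}$ and $g_r(s)=1_{\{s>1-\beta\}}$. The following is Theorem 3.2 of Lo and Tang (2019).

**Corollary 3.1 (Minimizers under VaR)** *Under VaR and (3.4), the minimizers of $W_\lambda$ are exactly the policies whose slopes are a.e. as in the table, with $I'=0$ at all other $p<1$.*

| Weight | $I'=1$ | $I'$ free |
|---|---|---|
| $\lambda<1/2$ | $p<q$ or $p\ge\beta$ | $p=q$ |
| $\lambda=1/2$ | $\beta\le p<\alpha$ | $p<\alpha\wedge\beta$ or $p\ge\alpha\vee\beta$ |
| $\lambda>1/2$ | $q<p<\alpha$ | $p=q$ |

*Proof* With $H=(1-p)/(1-q)$, we have $f_i=H-1_{\{p<\alpha\}}$ and $f_r=1_{\{p<\beta\}}-H$. Where the two indicators agree, $f_i=-f_r$. Where they differ, $0<H<1$, so $f_i$ and $f_r$ have the same strict sign. Thus $r_\lambda$ has the sign of $f_r$ for $\lambda<1/2$ and the sign of $f_i$ for $\lambda>1/2$, while $2r_{1/2}=1_{\{p<\beta\}}-1_{\{p<\alpha\}}$. The table now follows from (3.2). ∎

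### 3.3 Policies under TVaR

TVaR corresponds to $g_i(s)=\frac{s}{1-\alpha}\wedge1$ and $g_r(s)=\frac{s}{1-\beta}\wedge1$. Put
$$K=\frac1{1-\alpha}+\frac1{1-\beta}-2(1+\theta),\qquad c=\frac1K\Big(\frac1{1-\beta}-(1+\theta)\Big).$$
By (3.4), $K>0$ and $0<c<1$. Moreover, $c-1/2$ has the sign of $\beta-\alpha$. The following covers Theorems 3.3 and 3.4 of Lo and Tang (2019).

**Corollary 3.2 (Minimizers under TVaR)** *Under TVaR and (3.4), the minimizers of $W_\lambda$ are exactly the policies whose slopes are a.e. as in the table, with $I'=0$ at all other $p<1$.*

| Levels | Weight | $I'=1$ | $I'$ free |
|---|---|---|---|
| any | $\lambda<c\wedge\frac12$ | $p<q$ | $p=q$ |
| any | $\lambda>c\vee\frac12$ | $p>q$ | $p=q$ |
| $\beta<\alpha$ | $\lambda=c$ | $p<q$ | $p=q$ or $p\ge\alpha$ |
| $\beta<\alpha$ | $c<\lambda<\frac12$ | $p<q$ or $p>d_1$ | $p\in\{q,d_1\}$ |
| $\beta<\alpha$ | $\lambda=\frac12$ | $p>\beta$ | $p\le\beta$ |
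| $\alpha<\beta$ | $\lambda=\frac12$ | nowhere | $p\le\alpha$ |
| $\alpha<\beta$ | $\frac12<\lambda<c$ | $q<p<d_2$ | $p\in\{q,d_2\}$ |
| $\alpha<\beta$ | $\lambda=c$ | $q<p<\beta$ | $p=q$ or $p\ge\beta$ |
| $\alpha=\beta$ | $\lambda=\frac12$ | nowhere | all $p$ |

*Here*
$$d_1=1-\frac{\lambda}{\frac{1-\lambda}{1-\beta}+(2\lambda-1)(1+\theta)},\qquad d_2=1-\frac{1-\lambda}{\frac{\lambda}{1-\alpha}-(2\lambda-1)(1+\theta)} .$$

*Proof* As a function of $p$,
$$r_\lambda=\begin{cases}(1+\theta)(1-2\lambda)(p-q),& p\le\alpha\wedge\beta,\\ K(c-\lambda)(1-p),& p\ge\alpha\vee\beta,\end{cases}$$
and $r_\lambda$ is affine on $[\alpha\wedge\beta,\alpha\vee\beta]$. Its signs at the two ends of this interval are those of $1-2\lambda$ and $c-\lambda$. It therefore changes sign inside the interval exactly when $\lambda$ lies strictly between $c$ and $1/2$. The zero is then $d_1$ if $\beta<\alpha$ and $d_2$ if $\alpha<\beta$. This determines the sign everywhere, and (3.2) gives the table. ∎

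In both corollaries, the minimizers at weights 0 and 1 are also minimizers at nearby interior weights. All listed policies are therefore Pareto-optimal, and Example 3.1 does not affect these special cases.

## 4 Pareto-optimal policies under individual risk constraints

Given risk limits $L_i$ and $L_r$, consider the problem
$$\min_{I\in\mathcal I}W_\lambda(I)\quad\text{subject to}\quad x(I)\le L_i,\quad y(I)\le L_r . \tag{4.1}$$
A policy that dominates a feasible policy is itself feasible. For $0<\lambda<1$, every solution is thus Pareto-optimal in $\mathcal I$, and it obeys the sign rule with some weight, possibly different from $\lambda$.

Under VaR and (3.4), the solutions are explicit. By (2.1) and Corollary 3.1,
$$m:=\min_{\mathcal I}\,(x+y)=\int_0^\infty1_{\{F_X(t)<\alpha\wedge\beta\}}\,dt=F_X^{-1}(\alpha\wedge\beta).$$
The same corollary shows that every minimizer of $y$ or of $x$ also minimizes $x+y$. So the minimizers of $y$ share one risk pair $(x_A,y_A)$, the minimizers of $x$ share one pair $(x_B,y_B)$, and both pairs sum to $m$. Feasibility requires
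$$L_i\ge x_B,\qquad L_r\ge y_A,\qquad L_i+L_r\ge m. \tag{4.2}$$
We now recover Theorem 4.1 of Lo and Tang (2019).

**Corollary 4.1 (Solutions of Problem (4.1) under VaR)** *Under VaR, (3.4) and (4.2), Problem (4.1) has solutions. They are exactly the policies in the row $\lambda=1/2$ of Corollary 3.1 that satisfy*

*(a) $x(I)=L_i\wedge x_A$, if $\lambda<1/2$;*

*(b) $x(I)\le L_i$ and $y(I)\le L_r$, if $\lambda=1/2$;*

*(c) $y(I)=L_r\wedge y_B$, if $\lambda>1/2$.*

*Proof* The row in question consists of the policies with $x+y=m$. Put $\ell=L_i\wedge x_A$. Every feasible policy satisfies
$$x+y\ge m,\qquad y\ge(m-L_i)\vee y_A=m-\ell .$$
Since $x_B\le\ell\le x_A$, (2.1) shows that some convex combination of a minimizer of $x$ and a minimizer of $y$ has risks $(\ell,m-\ell)$. This policy is feasible by (4.2) and attains both bounds. This proves (b).

For $\lambda<1/2$, write $W_\lambda=\lambda(x+y)+(1-2\lambda)y$. The pair $(\ell,m-\ell)$ is then optimal, and every solution has $y=m-\ell$. This forces $x=\ell$: if $\ell=L_i$, use $m-y\le x\le L_i$, and if $\ell=x_A$, the solution minimizes $y$ over $\mathcal I$. This proves (a), and (c) is symmetric. ∎

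## 5 Concluding remarks

The characterization of Lo and Tang (2019) follows from a substitution and the truncated slope $((I'-r_\lambda)\vee0)\wedge1$. For a fixed weight, this slope tests whether $I$ is a minimizer. As the weight varies, it also locates an improvement: if any contract is strictly better than $I$ for both parties, then one of the explicit contracts $J_\lambda$ is. The connectedness step relies on there being two parties, so that the weights form an interval.
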